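# Boundedness of Datalog with Guarded Negation by Pumping

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursion can be eliminated from a query if it always finishes within a fixed number of rounds. Whether it does is undecidable for Datalog. Bárány, ten Cate and Otto studied this question for GN-Datalog, the guarded-negation fragment of stratified Datalog. They showed that full boundedness, meaning boundedness of every stratum, is decidable and is the same over finite and over unrestricted instances. Their proof assumes that limitedness is decidable for weighted parity automata on infinite trees, and a later unconditional proof uses cost automata on trees.

We give a direct, unconditional proof. A pumping argument yields, for each GN-Datalog program, an explicit number of rounds that suffices if the program is fully bounded at all. The theorem then follows from the decidability and the finite model property of guarded-negation first-order logic, the only external results we use.

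## 1 Introduction

A recursive program is *bounded* if the number of rounds needed to evaluate it has an upper bound independent of the data. Boundedness is undecidable for Datalog [9] and decidable for monadic Datalog [7]. Bárány, ten Cate and Otto [1] introduced GN-Datalog, which allows recursive relations of any arity and stratified negation, provided that heads and negated atoms are guarded. Their main result on boundedness, Corollary 8.9 of [1], is the following.

**Theorem 1.1.** *It is decidable whether a GN-Datalog program is fully bounded over finite instances. Moreover, a GN-Datalog program is fully bounded over finite instances if and only if it is fully bounded over all instances.*

The proof in [1] passes through guarded second-order logic over structures of bounded treewidth. It then invokes the reduction of Blumensath, Otto and Weyer [5] to a limitedness problem on infinite trees, whose decidability is taken as a hypothesis (ILT). Benedikt, ten Cate, Colcombet and Vanden Boom [4] removed the need for this hypothesis, and obtained an elementary algorithm, by means of cost automata. We derive Theorem 1.1 from the following statement, which we prove from first principles.

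**Theorem 1.2.** *From a GN-Datalog program one can compute a number $n^*$, elementary in the size of the program, with the following property. If the program is fully bounded over all instances, then each stratum finishes within $n^*$ rounds on every instance.*

A familiar approach to such a bound is to pump minimal sets of facts from which an answer can be derived. To see why this does not apply directly, consider the following program with three strata.

$$
\begin{array}{ll}
\Pi_1: & \mathit{Ok}(x)\leftarrow E(x,y),\,P(y)\\
\Pi_2: & \mathit{Bad}\leftarrow E(x,y),\,\neg \mathit{Ok}(y)\\
\Pi_3: & X(x)\leftarrow P(x) \qquad X(x)\leftarrow E(x,y),\,X(y),\,\neg \mathit{Bad}
\end{array}
$$

Long $E$-paths ending in $P$ give arbitrarily large minimal derivations in $\Pi_3$. Nevertheless $\Pi_3$ finishes in three rounds, because $\neg\mathit{Bad}$ forces every edge to be followed by an edge into $P$. In general, the facts used in a derivation force further facts, which may create shortcuts. This forcing can involve choices and can go on forever.

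The main observation of this paper is that it suffices to follow the forced facts to a fixed depth. The resulting finite tree can be exchanged for one that meets all requirements and, in every context, derives no more than the finite tree did. We can then pump, treating each completed tree as a single unit.

**Outline and Main Results.** Section 2 gives the definitions. In Section 3, we replace negation by local requirements and a consistency test. In Section 4, we prove the exchange property just described (Lemma 4.3). In Section 5, we give the pumping argument (Lemma 5.2) and deduce Theorems 1.2 and 1.1. The resulting algorithm runs in elementary time. Section 6 discusses earlier work, including the more general problem for arbitrary guarded-negation formulas, which we neither need nor treat. Two routine proofs are given in full in the appendix.

## 2 Preliminaries

An *instance* is a set of facts over a finite schema, and may be infinite. We write $\mathit{adom}(A)$ for the set of elements occurring in $A$. Renamings of elements are always injective.

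**GN-Datalog.** We use the definitions of [1]. A *GN-Datalog program* is a sequence $(\Pi_1,\dots,\Pi_t)$ of finite sets of constant-free rules, called *strata*, together with schemas $\sigma_1\subseteq\dots\subseteq\sigma_{t+1}$. The relations in $\sigma_j$ are the EDB relations of $\Pi_j$, and those in $\sigma_{j+1}\setminus\sigma_j$ are its IDB relations. The head of a rule of $\Pi_j$ is an IDB atom. Its body consists of $\sigma_{j+1}$-atoms and negated $\sigma_j$-atoms. The head and each negated atom must have a *guard*, that is, a positive $\sigma_j$-atom in the body that contains all its variables.

For a set of rules $\Pi$, let $\Pi^n(A)$ consist of $A$ and the facts derived from it in $n$ rounds, and let $\Pi^\infty(A)=\bigcup_n\Pi^n(A)$. For a $\sigma_1$-instance $I$, put $I_1=I$ and $I_{j+1}=\Pi_j^\infty(I_j)$.

When $\Pi$ has no negation, we allow $A$ to contain IDB facts. In that case $\Pi^\infty(A)$ is the least superset of $A$ closed under the rules, each of its facts has a finite derivation tree, and every homomorphism $A\to B$ is also a homomorphism $\Pi^\infty(A)\to\Pi^\infty(B)$.

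**Boundedness.** Stratum $j$ is *bounded by $n$* over a class of $\sigma_1$-instances if $\Pi_j^n(I_j)=I_{j+1}$ for every $I$ in the class. The program is *fully bounded* over the class if, for some $n$, all strata are bounded by $n$. The finite and the unrestricted versions are called full f-boundedness and full c-boundedness in [1]. When no class is mentioned, we mean the class of all instances.

**Known Results on GNFO.** The formulas of guarded-negation first-order logic (GNFO) are built from atoms and equalities using $\land$, $\lor$, $\exists$ and $\alpha\land\neg\varphi$, where $\alpha$ is an atom or equality containing the free variables of $\varphi$. In particular, sentences can be negated freely.

**Theorem 2.1 ([2]).** *Satisfiability of GNFO sentences is decidable in 2ExpTime, and every satisfiable GNFO sentence has a finite model.*

We use this theorem only at the very end, to test whether a given number of rounds suffices.

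**Fact Trees.** A *fact tree* $T$ is a rooted, finitely branching, possibly infinite tree whose nodes are labelled by facts. We write $[T]$ for its set of labels. The tree is *separated* if, for every node $v$, each element that occurs both inside and outside the subtree at $v$ occurs in the label of $v$. We use two operations on fact trees.

*Unravelling.* Given a fact tree, rename its elements from the root downwards. In the children of a node $v$, the elements of the label of $v$ keep the names they received at $v$. Every other element gets a fresh name, the same in all children of $v$. The result is separated, since a name can enter a subtree only through its root. Each node together with its children is an isomorphic copy of the original, and restoring the old names is a homomorphism.

*Grafting.* Let $T$ and $T'$ be separated, and let the root of $T'$ have the same label as a node $v$ of $T$. Give fresh names to the elements of $T'$ outside this label, and put $T'$ in place of the subtree at $v$. The result is separated, since $T'$ meets the rest of the tree only in the elements of the unchanged label of $v$.

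## 3 Eliminating Negation

In this section, we describe one stratum, together with the constraints that the lower strata impose on its input, without using negation.

Fix a GN-Datalog program. Let $b\geq2$ bound the length of its rule bodies, let $r$ be its maximal arity, and let $e$ be the number of $\sigma_{t+1}$-facts over a fixed set of $r$ elements.

**Supports.** Let $\hat\sigma_j$ extend $\sigma_j$ by a symbol $\bar R$ for each $R\in\sigma_j$. Let $\Pi_j^+$ be obtained from $\Pi_j$ by writing $\bar R$ for $\neg R$. Let $\hat I_j$ extend $I_j$ by all facts $\bar R(\mathbf a)$ over $\mathit{adom}(I)$ with $R\in\sigma_j$ and $R(\mathbf a)\notin I_j$. In each round, $\Pi_j^+$ derives the same facts from $\hat I_j$ as $\Pi_j$ does from $I_j$.

A *support* of an IDB fact $f$ of $\Pi_j$ is a set of $\hat\sigma_j$-facts from which $\Pi_j^+$ derives $f$. Stratum $j$ *has supports of size $s$* if, for every $I$, each fact in $I_{j+1}\setminus I_j$ has a support of at most $s$ facts within $\hat I_j$.

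A fact derived in $n$ rounds has a support of at most $b^n$ facts. Conversely, since heads are guarded, $\Pi_j^+$ derives at most $es$ facts from $s$ facts, and so finishes on them in $es$ rounds. By monotonicity,

$$\text{a stratum that has supports of size } s \text{ is bounded by } es. \tag{1}$$

**The Program $\Gamma$.** Fix a stratum $i$. Let $\tau$ extend $\hat\sigma_i$ by a *marker* relation $X^?$ for each IDB relation $X$ of $\Pi_i$. Let $\Gamma$ consist of $\Pi_i^+$ and the following rules, whose heads are nullary.

$$
\begin{array}{ll}
\mathsf{goal}\leftarrow X(\mathbf x),\,X^?(\mathbf x) & \text{for each IDB relation } X \text{ of } \Pi_i\\
\mathsf{fail}\leftarrow R(\mathbf x),\,\bar R(\mathbf x) & \text{for each } R\in\sigma_i\\
\mathsf{fail}\leftarrow \beta,\,\bar Y(\mathbf y) & \text{for each rule } Y(\mathbf y)\leftarrow\beta \text{ of } \Pi_j^+ \text{ with } j<i
\end{array}
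$$

The program $\Gamma$ has no negation, and each of its rules has a body atom containing all head variables. We write
$$\mathit{out}(A)=\Gamma^\infty(A)\cap\{\mathsf{goal},\mathsf{fail}\}.$$

**Definition 3.1.** A *witness* for a $\tau$-fact $f$ is a finite set $W$ of $\tau$-facts such that:

- (W1) for every $R\in\sigma_i$ and every tuple $\mathbf a$ of elements of $f$ of the appropriate length, $W$ contains $R(\mathbf a)$ or $\bar R(\mathbf a)$;
- (W2) if $f$ is an IDB fact of a stratum $j<i$, then $W$ contains a support of $f$.

A $\tau$-instance is *witnessed* if it contains a witness for each of its facts.

Any union of witnessed instances is witnessed. The next lemma shows that boundedness carries over to witnessed instances that do not derive $\mathsf{fail}$.

**Lemma 3.2.** *Suppose that stratum $i$ is bounded by $n$. If $U$ is witnessed and $\mathit{out}(U)=\{\mathsf{goal}\}$, then $\Gamma$ derives $\mathsf{goal}$ from at most $b^n+1$ facts of $U$.*

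*Proof.* By (W1) and the absence of $\mathsf{fail}$, we have:

$(*)$ If $R\in\sigma_i$ and the elements of $\mathbf a$ occur together in a fact of $U$, then exactly one of $R(\mathbf a)$ and $\bar R(\mathbf a)$ is in $U$.

For $j\leq i$, let $U_j$ be the $\sigma_j$-part of $U$. Negated atoms are guarded, so by $(*)$, in each round $\Pi_j$ derives the same facts from $U_j$ as $\Pi_j^+$ does from the $\hat\sigma_j$-part of $U$.

Put $I=U_1$. We show by induction that $U_j=I_j$ for all $j\leq i$. Suppose that $U_j=I_j$ and $j<i$. Then (W2) gives $U_{j+1}\subseteq I_{j+1}$. For the converse it suffices to show that $U_{j+1}$ is closed under $\Pi_j$. An assignment that satisfies a rule body in $U_{j+1}$ also satisfies the corresponding body of $\Pi_j^+$ in $U$, by $(*)$. Since $\mathsf{fail}$ is not derived, the barred head is not in $U$. The head is guarded, so by $(*)$ it is in $U$.

Thus $U_i=I_i$, and $\Pi_i^+$ finishes on $U$ in $n$ rounds. Since $\mathsf{goal}$ is derived, some fact $X(\mathbf a)$ with $X^?(\mathbf a)\in U$ is derived within $n$ rounds. Take this marker together with a support of at most $b^n$ facts. ∎

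## 4 Exchanging Parts of an Instance

In this section, we show that witnesses need only be followed to a fixed depth. All instances are over the schema of $\Gamma$.

For a finite set $Z$ of elements, write $A\preceq_Z B$ if
$$\mathit{out}(A\cup C)\subseteq \mathit{out}(B\cup C)$$
for every instance $C$ that shares only elements of $Z$ with $A\cup B$. We call such a $C$ a *context*. The relation is unaffected by renaming the elements outside $Z$ in $A$ or in $B$, and it is a preorder that contains inclusion. Let $\equiv_Z$ be the associated equivalence. When $Z$ is the set of elements of a fact $f$, we write $\preceq_f$ and $\equiv_f$.

If the elements of $A\cup B$ outside $Z$ occur neither in $D$ nor in $Z'$, then

$$A\preceq_Z B \quad\text{implies}\quad A\cup D\preceq_{Z'}B\cup D. \tag{2}$$

Indeed, if $C$ is a context for the right-hand side, then $D\cup C$ is a context for the left-hand side.

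A *piece over $Z$* is a subset of a rule body of $\Gamma$ in which some variables have been replaced by elements of $Z$. We also count $\{\mathsf{goal}\}$ and $\{\mathsf{fail}\}$ as pieces. Let $p$ bound the number of pieces over an $r$-element set, and let $q$ bound the number of facts over the schema of $\Gamma$ up to renaming. We choose $p$ and $q$ valid for all $i$ and at most exponential in the size of the program. Put

$$K=2^{p2^p},\qquad m=qK,\qquad N=qK2^K.$$

**Lemma 4.1.** *If $|Z|\leq r$, then $\equiv_Z$ has at most $K$ classes.*

The reason is that an instance interacts with its context only through the pieces that each of them satisfies. The proof is in Appendix A.1.

**Definition 4.2.** For $n\in\mathbb N\cup\{\infty\}$, an *$n$-witness tree* is a separated tree of $\tau$-facts, of height at most $n$, in which the labels of the children of each node of depth less than $n$ form a witness for the label of that node.

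If $G$ is an $\infty$-witness tree, then $[G]$ is witnessed.

**Lemma 4.3.** *For every $m$-witness tree $F$ with root label $f$, there is an $\infty$-witness tree $G$ with root label $f$ such that $[G]\preceq_f[F]$.*

*Proof.* For a $\tau$-fact $g$, let $\mathcal C_n(g)$ be the set of $\equiv_g$-classes of those $B$ for which some $n$-witness tree $T$ with root label $g$ satisfies $[T]\preceq_g B$. Truncating trees shows that $\mathcal C_{n+1}(g)\subseteq\mathcal C_n(g)$. There are at most $q$ facts $g$ up to renaming, and at most $K$ classes for each. Hence there is an $n\leq qK=m$ such that $\mathcal C_{n+1}(g)=\mathcal C_n(g)$ for all $g$. In particular:

$(**)$ For every $n$-witness tree $T$ with root label $g$, there is an $(n+1)$-witness tree $T'$ with root label $g$ such that $[T']\preceq_g[T]$.

Let $T_0$ be $F$ truncated at depth $n$. Suppose that we have an $(n+k)$-witness tree $T_k$. Its finitely many subtrees rooted at depth $k$ are $n$-witness trees. Replace them one at a time, by grafting the trees given by $(**)$. The result is an $(n+k+1)$-witness tree $T_{k+1}$ that agrees with $T_k$ down to depth $k$. By separation and (2), $[T_{k+1}]\preceq_f[T_k]$. Therefore $[T_k]\preceq_f[F]$ for all $k$.

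Let $G$ be the tree that agrees with each $T_k$ down to depth $k$. It is an $\infty$-witness tree. Every finite $A\subseteq[G]$ is contained in some $[T_k]$, and so satisfies $A\preceq_f[F]$. Since derivations are finite, $[G]\preceq_f[F]$. ∎

## 5 Boundedness

We first bound the number of $\infty$-witness trees that can be needed to derive $\mathsf{goal}$.

**Definition 5.1.** A *selection* consists of a separated fact tree and a finite set $\Lambda$ of its nodes, none an ancestor of another, such that:

- the subtree $G_\ell$ at each $\ell\in\Lambda$ is an $\infty$-witness tree;
- each proper ancestor of a node in $\Lambda$ has at most $b$ children.

The selection is *critical* if $\mathit{out}(\bigcup_{\ell\in\Lambda}[G_\ell])=\{\mathsf{goal}\}$, and $\mathsf{goal}$ is no longer derived when any one index $\ell$ is omitted from the union.

**Lemma 5.2.** *If stratum $i$ is bounded, then every critical selection has $|\Lambda|\leq b^N$.*

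*Proof.* Let stratum $i$ be bounded by $n$. The union in a critical selection is witnessed. By Lemma 3.2, at most $b^n+1$ of the trees $G_\ell$ suffice to derive $\mathsf{goal}$, so $|\Lambda|\leq b^n+1$. Hence, if critical selections exist, there is one with $|\Lambda|$ largest. Suppose that it has $|\Lambda|>b^N$. We construct a larger one.

For a node $v$, let $\Lambda_v$ be the set of selected nodes in the subtree at $v$. Let $U_v$ be the union of the $[G_\ell]$ for $\ell\in\Lambda_v$, and let $U_v^\ell$ be the same union with the index $\ell$ omitted. Fix one representative of each fact up to renaming, and rename elements so that the label of $v$ becomes its representative $g$. The *colour* of $v$ consists of

- the fact $g$,
- the $\equiv_g$-class of the renamed $U_v$, and
- the set of $\equiv_g$-classes of the renamed $U_v^\ell$, for $\ell\in\Lambda_v$.

There are at most $qK2^K=N$ colours.

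Walk from the root to a selected node, always moving to a child $v$ with $|\Lambda_v|$ largest. Along this path, $|\Lambda_v|$ falls from more than $b^N$ to $1$, by a factor of at most $b$ at each step. It therefore takes more than $N$ values. So the path contains a node $u$ above a node $v$ of the same colour with $|\Lambda_u|>|\Lambda_v|$.

Rename a copy of the subtree at $u$ so that its root has the label of $v$, and graft it at $v$, together with its selected nodes. This gives a selection with more selected nodes. It is critical, because the selected trees outside the subtree at $v$, or any subfamily of them, form a context for the exchange:

- The copy of $U_u$ is equivalent to $U_v$. So the full union still has output $\{\mathsf{goal}\}$.
- For the same reason, omitting a selected node outside the copy still loses $\mathsf{goal}$.
- The copy of each $U_u^\ell$ is equivalent to some $U_v^{\ell'}$. So omitting a selected node inside the copy also loses $\mathsf{goal}$.

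This contradicts maximality. ∎

Combining the two lemmas on witness trees gives small supports.

**Proposition 5.3.** *If stratum $i$ is bounded and all lower strata have supports of size $s$, then stratum $i$ has supports of size $b^N(s+e+1)^m$.*

*Proof.* Let $X(\mathbf a)\in I_{i+1}\setminus I_i$, and put $M=\hat I_i\cup\{X^?(\mathbf a)\}$. Then $\mathit{out}(M)=\{\mathsf{goal}\}$. Every fact of $M$ has a witness in $M$ of at most $s+e$ facts, with $e$ facts for (W1) and $s$ for (W2).

Take a derivation tree of $\mathsf{goal}$ from $M$. Its nodes have at most $b$ children, and its leaves carry facts of $M$. Let $\Lambda_0$ be the set of these leaves. Below each leaf, attach $m$ levels of witnesses taken from $M$, each witness having at most $s+e$ facts. Unravel the whole tree, and let $h$ be the homomorphism that restores the old names.

Rule instances and witnesses are preserved by renaming. So the upper part of the unravelled tree still derives $\mathsf{goal}$ from the labels of $\Lambda_0$. The subtree $F_\ell$ at each $\ell\in\Lambda_0$ is an $m$-witness tree with at most $(s+e+1)^m$ nodes, and $h$ maps $[F_\ell]$ into $M$.

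In place of each $F_\ell$, graft the tree $G_\ell$ given by Lemma 4.3. For every $\Lambda\subseteq\Lambda_0$,

$$
\mathit{out}\Big(\bigcup_{\ell\in\Lambda}[G_\ell]\Big)\ \subseteq\
\mathit{out}\Big(\bigcup_{\ell\in\Lambda}[F_\ell]\Big)\ \subseteq\
\mathit{out}\Big(\bigcup_{\ell\in\Lambda}h[F_\ell]\Big)\ \subseteq\ \{\mathsf{goal}\}. \tag{3}
$$

For the first inclusion, exchange the trees one at a time: by separation, the other trees form a context. The second holds because $h$ is a homomorphism, and the third because the image lies in $M$.

For $\Lambda=\Lambda_0$, the leftmost union contains all labels of $\Lambda_0$, and so derives $\mathsf{goal}$. Choose an inclusion-minimal $\Lambda$ for which it does. By (3), this is a critical selection, so $|\Lambda|\leq b^N$ by Lemma 5.2. Again by (3), $\bigcup_{\ell\in\Lambda}h[F_\ell]$ derives $\mathsf{goal}$. It is a subset of $M$ with at most $b^N(s+e+1)^m$ facts. Since the only marker in $M$ is $X^?(\mathbf a)$, this subset contains a support of $X(\mathbf a)$. ∎

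*Proof of Theorem 1.2.* Define
$$s_0=1,\qquad s_i=b^N(s_{i-1}+e+1)^m,\qquad n^*=e\,s_t.$$
Suppose that the program is fully bounded. The sequence $(s_i)$ is increasing, so by Proposition 5.3 and induction, stratum $i$ has supports of size $s_i$. By (1), all strata are bounded by $n^*$.

With $c=b^N(e+2)^m$ we have $s_i\leq c\,s_{i-1}^m$, and hence $s_t\leq c^{(m+1)^t}$. Thus $n^*$ is elementary in the size of the program. ∎

It remains to test a given bound. The following lemma is proved in Appendix A.2 by writing out the first $n+1$ rounds.

**Lemma 5.4.** *From a GN-Datalog program and a number $n$, one can compute a GNFO sentence $\varphi_n$, in time polynomial in $n$ and the size of the program, with the following property. All strata are bounded by $n$ over all instances (respectively, over finite instances) if and only if $\varphi_n$ has no model (respectively, no finite model).*

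*Proof of Theorem 1.1.* By Lemma 5.4 and the finite model property in Theorem 2.1, all strata are bounded by $n$ over finite instances if and only if they are bounded by $n$ over all instances. So the two notions of full boundedness coincide. By Theorem 1.2, they hold if and only if $\varphi_{n^*}$ is unsatisfiable. By Theorem 2.1, this can be decided in time elementary in the size of the program. ∎

## 6 Discussion

**Relationships with Existing Proofs.** Reducing boundedness to the finiteness of a regular language goes back to the work on monadic Datalog [7]. The closest precursor of Lemma 5.2 is due to Barceló, Berger, Lutz and Pieris [3]. For guarded existential rules and atomic queries, they decide first-order rewritability by testing whether there are finitely many minimal tree-like databases. Their rules contain neither negation nor disjunction, and their treatment of frontier-guarded rules builds on cost automata.

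Several other ingredients are known. Unravelled derivations are the expansion trees used by Chaudhuri and Vardi [6]. Lemma 4.1 is a Myhill–Nerode statement in the spirit of Courcelle's recognizability theorem [8], and its proof uses pieces of queries much as Hubička and Nešetřil [10] use pieces of forbidden structures. The induction over strata and the use of the finite model property follow [1]. The idea of attaching a separate model to each fact also appears there, in the proof of Proposition 7.3 on open-world query answering.

What we add is Lemma 4.3, together with the choice to minimize over completed witness trees instead of individual facts. These two steps let ordinary pumping replace limitedness in the presence of negation.

**Scope.** The proofs in [1] and [4] go through a more general problem: boundedness for recursions given by arbitrary positive GNFO formulas, in which a recursive relation may occur under a universal quantifier. Our argument relies on finite derivations and does not cover that problem. GN-Datalog has no such recursion, so Theorem 1.1 is obtained without restriction. We have not optimized $n^*$. In particular, we do not obtain the 2ExpTime bound that [4] derives using an unpublished result of Colcombet.

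## Appendix A: Missing Proofs

### A.1 Proof of Lemma 4.1

All pieces are over $Z$. An instance *satisfies* a piece if some assignment to the remaining variables sends all its atoms to facts of the instance.

**Claim.** *If $J$ and $J'$ are closed under $\Gamma$, share only elements of $Z$, and satisfy the same pieces, then $J\cup J'$ is closed under $\Gamma$.*

Let an assignment $\nu$ send the body of a rule into $J\cup J'$. Choose a body atom containing all head variables. By symmetry, we may assume that it is sent into $J$. Let $\gamma$ be the set of body atoms that are not sent into $J$. In $\gamma$, replace $x$ by $\nu(x)$ whenever $\nu(x)\in Z$. The resulting piece is satisfied by $J'$, and hence by $J$.

The remaining variables of this piece are sent by $\nu$ into $\mathit{adom}(J')\setminus Z$, which is disjoint from $\mathit{adom}(J)$. So they occur in no atom that is sent into $J$, and therefore not in the head. Reassign them according to a match of the piece in $J$. The whole body is now sent into $J$, and the head is unchanged. Since $J$ is closed, it contains the head. This proves the claim.

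For a set $\Theta$ of pieces, let $D_\Theta$ be the instance obtained by replacing the variables of each piece by fresh elements, separately for each piece. The *profile* of an instance $A$ is the function that maps each $\Theta$ to the set of pieces satisfied by $\Gamma^\infty(A\cup D_\Theta)$. There are at most $(2^p)^{2^p}=K$ profiles. By symmetry, it suffices to show that $A\preceq_Z B$ whenever $A$ and $B$ have the same profile.

Let $C$ be a context. After renaming, we may assume that $A$ and $B$ share only elements of $Z$. Put $J=\Gamma^\infty(B\cup C)$, let $\Theta$ be the set of pieces satisfied by $J$, and put $J'=\Gamma^\infty(A\cup D_\Theta)$. Then $J$ and $J'$ share only elements of $Z$.

There is a homomorphism $B\cup D_\Theta\to J$ that fixes $Z$. Since $J$ is closed, it maps $\Gamma^\infty(B\cup D_\Theta)$ into $J$. Hence $\Gamma^\infty(B\cup D_\Theta)$ satisfies exactly the pieces in $\Theta$. The profiles are equal, so the same holds for $J'$.

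By the claim, $J\cup J'$ is closed. It contains $A\cup C$, and therefore contains $\Gamma^\infty(A\cup C)$. As $\{\mathsf{goal}\}$ and $\{\mathsf{fail}\}$ are pieces, each of these two facts is in $J'$ only if it is in $J$. Thus $\mathit{out}(A\cup C)\subseteq\mathit{out}(B\cup C)$. ∎

### A.2 Proof of Lemma 5.4

For each IDB relation $X$, introduce symbols $X_0,\dots,X_{n+1}$. Given a rule $X(\mathbf y)\leftarrow\beta$ of $\Pi_j$ with variables $\mathbf z$, let $\beta_k$ be the conjunction $\beta$ with each IDB relation $Y$ of $\Pi_j$ replaced by $Y_k$, and each IDB relation $Y$ of a lower stratum replaced by $Y_n$. Let $\delta_n$ be the conjunction of the following sentences, for $0\leq k\leq n$.

$$
\begin{array}{ll}
\neg\exists\mathbf x\,X_0(\mathbf x) & \text{for each } X\\[2pt]
\neg\exists\mathbf z\,\big(\beta_k\land\neg X_{k+1}(\mathbf y)\big) & \text{for each rule } X(\mathbf y)\leftarrow\beta\\[2pt]
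\neg\exists\mathbf x\,\Big(X_{k+1}(\mathbf x)\land\neg\displaystyle\bigvee_{X(\mathbf y)\leftarrow\beta}\exists\mathbf z\,(\mathbf x=\mathbf y\land\beta_k)\Big) & \text{for each } X
\end{array}
$$

Put
$$\varphi_n=\delta_n\land\bigvee_X\exists\mathbf x\,\big(X_{n+1}(\mathbf x)\land\neg X_n(\mathbf x)\big).$$

Every negation here applies to a sentence, or is guarded by a guard of the rule or by the displayed atom $X_{k+1}(\mathbf x)$ or $X_{n+1}(\mathbf x)$. So $\varphi_n$ is in GNFO, after repeating guards where necessary.

Every $\sigma_1$-structure has exactly one expansion satisfying $\delta_n$. In it, $X_k$ is the value of $X$ after $k$ rounds, when each lower stratum is stopped after $n$ rounds. If all strata finish within $n$ rounds, then $X_{n+1}=X_n$ for every $X$. Otherwise, the first stratum that does not finish receives its correct input, and so has a relation $X$ with $X_{n+1}\supsetneq X_n$. Thus the expansion satisfies $\varphi_n$ exactly when some stratum needs more than $n$ rounds. It has the same domain as the original structure, which gives both the finite and the unrestricted statement. ∎
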